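# Matroid Robustness, One Weight Level at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *robustness function* of a matroid tells how far the weight of a minimum weight base can be driven up when raising each element has a non-negative linear cost and the budget is limited. Frederickson and Solis-Oba showed that for a matroid with $m$ elements and rank $n$ this function, when finite, is concave and piecewise linear with at most $mn$ breakpoints. They computed it in $O(m^5n^2+m^4n^4\tau)$ time, where $\tau$ is the time of an independence test.

A short proof of their theorem is given. Once the budget is priced, the problem splits into one unweighted problem per weight level, and submodularity makes the solutions of these problems nested. The proof uses neither contraction nor linear programming duality. With the same subroutine for unweighted matroids, it lowers the running time to $O(m^5n+m^4n^3\tau)$. It also establishes the optimality of their greedy algorithm when the costs are positive.

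## 1 INTRODUCTION

The weights in an optimization problem are often estimates, and several of them may be wrong at once. The robustness function describes the worst effect of such errors on the optimal value. Frederickson and Solis-Oba [9, 10, 11] proved that it can be computed for every matroid, in strongly polynomial time if independence can be tested in strongly polynomial time. This is the central theorem of [9], and it is the one that we reprove.

### 1.1 The Continuous Model

Let $M$ be a matroid on a set $E$ of $m$ elements, with rank function $r$ and rank $n\ge1$. Each element $e$ has a weight $w(e)\ge0$ and a cost $c(e)\ge0$ per unit of increase. A *lift* is a weight function $u\ge w$. Writing $\beta(u)$ for the least weight of a base under $u$, we define

$$gain(u)=\beta(u)-\beta(w),\qquad cost(u)=\sum_{e\in E}c(e)\,(u(e)-w(e)).$$

The robustness function is $F(b)=\sup\{gain(u)\mid cost(u)\le b\}$, for $b\ge 0$.

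If every base contains an element of cost zero, then $F$ is identically infinite. We therefore assume that the elements of positive cost span $M$. Then $F(0)$ is the increase caused by deleting the elements of cost zero, and two runs of the greedy algorithm find it.

### 1.2 Overview of Results

The algorithm *uplift* of [9] repeatedly raises a set of elements that increases $\beta$ at the lowest price. It is defined precisely in Section 3.4.

**Theorem 1.1** *Let $M$ have non-negative weights and costs, and let its elements of positive cost span it.*

1. *$F$ is piecewise linear, concave and non-decreasing, with at most $mn$ pieces.*
2. *All breakpoints of $F$, and an optimal lift for any given budget, can be computed in $O(m^5n+m^4n^3\tau)$ time. The algorithm is strongly polynomial if the independence test is.*
3. *If all costs are positive, every lift reached by uplift is optimal for its cost. The sets can be chosen so that uplift performs at most $mn$ iterations.*

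This contains Theorems 4.1 and 4.2, Lemmas 4.2 and 4.3, and Corollary 4.1 of [9], with a time bound smaller by a factor of $n$. Apart from textbook facts on matroids, we use one outside result, and only for the time bound. It is the membership algorithm for unweighted matroids on which [9] also relies (Section 2.3).

### 1.3 Related Work

The proof in [9] follows *uplift* as it changes the weights, and compares it with a hypothetical process that builds an optimal solution. It then decomposes the current matroid into minors, and runs Newton's method on them in every iteration. Aissi, Attias, Chen and Ravi [2] found a flaw in the comparison argument and repaired it, for spanning trees, with a more elaborate comparison. Baïou and Barahona [3] derived the spanning tree algorithm by constructing primal and dual solutions of a linear program. Jüttner [16] used duality and parametric search to solve budgeted problems of this kind, including the one for polymatroid intersection.

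We instead write down an optimal lift for every budget, and verify it by integrating one inequality. The ingredients are known.

- Zenklusen [23] and Linhares and Swamy [17] express the weight of a minimum spanning tree as a sum over weight levels, and use nested Lagrangian optima, in their work on edge removal. These are the closest precedents for our approach.
- Lemma 2.2 is the monotonicity principle of Topkis [22]. For a fixed level, the chain that it produces is the principal partition; see Fujishige [12].
- Hochbaum [15] and Chambolle and Darbon [5] solve imaging problems by stacking nested solutions of threshold problems.
- Pricing the budget is Everett's method [8], and the envelope search in Lemma 3.1 is due to Eisner and Severance [7].

Our contribution is to apply these ideas to the restrictions of $M$ to its light elements, which removes the need to analyze an iterative process.

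### 1.4 Presentation Overview

Section 2 contains the two lemmas on which everything rests, and Section 3 proves Theorem 1.1. The next two sections are applications and are not needed for that proof. Section 4 recovers the bounds of [9] for four classes of matroids. Section 5 gives a short analysis of the logarithmic approximation for edge removal. Section 6 concludes.

## 2 Matroid Preliminaries

### 2.1 Level Sets

Let $w_1<\dots<w_p$ be the distinct weights. For $\theta\ge0$ put $E_\theta=\{e\mid w(e)\le\theta\}$. The *level sets* of a lift $u$ are the sets $U_\theta=\{e\mid u(e)\le\theta\}\subseteq E_\theta$. For $K\subseteq E$, let $c(K)$ be the sum of the costs of its elements.

We use two standard facts [20]. The rank function is monotone and submodular, and every minimum weight base under $u$ has exactly $r(U_\theta)$ elements in $U_\theta$.

**Lemma 2.1** *For every lift $u$,*

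$$gain(u)=\int_0^\infty\big(r(E_\theta)-r(U_\theta)\big)\,d\theta,\qquad cost(u)=\int_0^\infty\big(c(E_\theta)-c(U_\theta)\big)\,d\theta .$$

**Proof.** If $B$ is a minimum weight base under $u$, then $\beta(u)=\int_0^\infty|B-U_\theta|\,d\theta=\int_0^\infty(n-r(U_\theta))\,d\theta$. Subtracting the same identity for $w$ gives the first formula. The second holds because $e\in E_\theta-U_\theta$ exactly when $w(e)\le\theta<u(e)$. □

For a price $\lambda\ge0$, define the submodular function $h_\lambda(K)=\lambda r(K)-c(K)$. By Lemma 2.1,

$$\lambda\,gain(u)-cost(u)=\int_0^\infty\big(h_\lambda(E_\theta)-h_\lambda(U_\theta)\big)\,d\theta. \tag{1}$$

To maximize the left side we would like to minimize $h_\lambda(U_\theta)$ separately for each $\theta$. The only obstacle is that the level sets of a lift must be nested.

### 2.2 Nested Minimizers

Call $K$ a *$(\lambda,\theta)$-minimizer* if it minimizes $h_\lambda$ among the subsets of $E_\theta$.

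**Lemma 2.2** *Let $\lambda\ge\lambda'\ge0$ and $\theta\le\theta'$. If $K$ is a $(\lambda,\theta)$-minimizer and $K'$ is a $(\lambda',\theta')$-minimizer, then $K\cap K'$ is a $(\lambda,\theta)$-minimizer and $K\cup K'$ is a $(\lambda',\theta')$-minimizer.*

**Proof.** We have

$$0\le h_{\lambda'}(K\cup K')-h_{\lambda'}(K')\le h_{\lambda'}(K)-h_{\lambda'}(K\cap K')\le h_{\lambda}(K)-h_{\lambda}(K\cap K')\le0 .$$

The four inequalities use, in order, the choice of $K'$, submodularity, $r(K)\ge r(K\cap K')$, and the choice of $K$. Hence all four are equalities. □

In particular, there is a unique largest $(\lambda,\theta)$-minimizer. It grows with $\theta$ and shrinks as $\lambda$ grows. It is closed in $E_\theta$, since adding a spanned element does not increase $h_\lambda$.

### 2.3 The Subroutine

Cunningham [6] gave a strongly polynomial algorithm for the following form of the membership problem for matroid polyhedra. We use Narayanan's version, with the time bound used in [9].

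**Theorem 2.1 (Narayanan [19])** *Given a matroid with at most $m$ elements and rank at most $n$, and a non-negative vector $x$, a set $K$ minimizing $r(K)-x(K)$ can be found in $O(m^4+m^3n^2\tau)$ time. The algorithm is strongly polynomial if the independence test is.*

Applied to the restriction of $M$ to $E_\theta$, with $x=c/\lambda$, it returns a $(\lambda,\theta)$-minimizer for any $\lambda>0$.

## 3 Continuous Robustness Function of a Matroid

### 3.1 The Algorithm

For $\lambda\ge 0$ let

$$g_\theta(\lambda)=\min\{h_\lambda(K)\mid K\subseteq E_\theta\}.$$

This is the lower envelope of the lines $\lambda\mapsto\lambda r(K)-c(K)$. Their slopes are integers between $0$ and $n$, so $g_\theta$ has at most $n$ breakpoints. Let $\delta_\theta(\lambda)$ be the amount by which its slope drops at $\lambda>0$, and put

$$y(\lambda)=\sum_{i<p}(w_{i+1}-w_i)\,\delta_{w_i}(\lambda).$$

The first piece of $g_{w_p}$ comes from a set that minimizes $h_0=-c$. This set contains all elements of positive cost, so the piece has slope $n$. The last piece has slope $0$. Let $\sigma$ be the smallest positive breakpoint of $g_{w_p}$. The algorithm is shown in Figure 1.

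> **Algorithm** *merge_levels* $(M)$
>
> 1. Compute $g_{w_1},\dots,g_{w_p}$ and $\sigma$.
> 2. Start at the point $(0,F(0))$.
> 3. For each breakpoint $\lambda\in(0,\sigma)$ of these functions, in increasing order, append a segment of height $y(\lambda)$ and width $\lambda y(\lambda)$.
> 4. Append a ray of slope $1/\sigma$, and output the curve.

Figure 1: Algorithm *merge_levels*.

For example, take a triangle whose edges have (weight, cost) equal to $(1,1)$, $(2,3)$ and $(4,3)$. The function $g_1$ breaks at $1$, the function $g_2$ at $1$ and $3$, and $g_4$ only at $\sigma=7/2$. Thus $y(1)=1+2=3$ and $y(3)=2$. The curve joins $(0,0)$, $(3,3)$ and $(9,5)$, and continues with slope $2/7$.

### 3.2 Correctness of the Algorithm

**Theorem 3.1** *The curve produced by merge_levels is the graph of $F$.*

**Proof.** Let $\lambda_1<\dots<\lambda_s=\sigma$ be the breakpoints in $(0,\sigma]$ of the functions $g_{w_i}$. Put $\lambda_0=0$, and let $\lambda_{s+1}$ be the next breakpoint, or $\infty$ if there is none.

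For $1\le j\le s+1$, fix a price strictly between $\lambda_{j-1}$ and $\lambda_j$. Let $K_j(\theta)$ be the largest minimizer at this price and at level $\theta$. Its line lies on or above $g_\theta$, and touches it in the interior of an interval on which $g_\theta$ is linear. So $K_j(\theta)$ is a minimizer at both $\lambda_{j-1}$ and $\lambda_j$, when these are finite. For $\theta\ge w_p$, the definition of $\sigma$ gives $r(K_{s+1}(\theta))<n$. It also shows that for $j\le s$ the closed set $K_j(\theta)$ has rank $n$, and so equals $E$.

For $1\le j\le s$ and $t\ge0$, define

$$U_\theta=\begin{cases}K_{j+1}(\theta)&\text{if }\theta<t,\\ K_j(\theta)&\text{if }\theta\ge t.\end{cases}$$

By Lemma 2.2 these sets grow with $\theta$. They form a right-continuous step function, satisfy $U_\theta\subseteq E_\theta$, and eventually equal $E$. Hence they are the level sets of the lift

$$u_{j,t}(e)=\min\{\theta\mid e\in U_\theta\}.$$

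Every $U_\theta$ is a $(\lambda_j,\theta)$-minimizer. So (1) gives, for every lift $v$,

$$\lambda_j\,gain(v)-cost(v)\ \le\ \lambda_j\,gain(u_{j,t})-cost(u_{j,t}). \tag{2}$$

Thus a lift that costs no more than $u_{j,t}$ gains no more. The point $P_j(t)=(cost(u_{j,t}),gain(u_{j,t}))$ therefore lies on the graph of $F$.

It remains to see that these points cover the graph. The right side of (2) is the maximum of the left side, so it does not depend on $t$. By this and Lemma 2.1, as $t$ grows, $P_j(t)$ moves continuously to the right along a line of slope $1/\lambda_j$. The motions join up as follows.

- $P_1(0)$ has cost zero, because each $K_1(\theta)$ minimizes $h_0=-c$.
- For $j<s$ we have $u_{j,w_p}=u_{j+1,0}$, so $P_j(w_p)=P_{j+1}(0)$. Since $r(K_j(\theta))-r(K_{j+1}(\theta))=\delta_\theta(\lambda_j)$, the height gained from $t=0$ to $t=w_p$ is $y(\lambda_j)$.
- For $t\ge w_p$, the point $P_s(t)$ rises at the constant positive speed $n-r(K_{s+1}(w_p))$, and so traces a ray.

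Every budget is thus attained, and the points trace the curve of Figure 1. □

The slopes $1/\lambda_j$ are positive and decreasing, and $s\le pn\le mn$. This proves part 1 of Theorem 1.1.

### 3.3 Running Time

**Lemma 3.1** *Each function $g_\theta$ can be computed by finding at most $2n+1$ minimizers at positive prices, together with their ranks.*

**Proof.** Let $c_0$ be the least positive cost. The largest minimizers on the two sides of a positive breakpoint are nested, say $K'\subset K$. The breakpoint equals $c(K-K')/(r(K)-r(K'))$, so it lies in $[c_0/n,\,c(E)]$. The minimizers at the prices $c_0/2n$ and $2c(E)$ therefore give the first and last pieces of $g_\theta$. If these coincide, we are done.

Otherwise keep a list of lines that touch $g_\theta$, ordered by decreasing slope, beginning with these two. Take two consecutive lines, and find a minimizer at the price where they cross.

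If $g_\theta$ passes through the crossing, then by concavity it follows the two lines between their points of contact, and the pair is finished. If not, the new line passes below the crossing, but not below either point of contact. Its slope is then strictly between the two slopes, and we insert it.

There are only $n+1$ possible slopes. So there are at most $n-1$ insertions and at most $n$ finished pairs. □

**Theorem 3.2** *If a minimizer and its rank can be found in time $T\ge m$, then merge_levels runs in $O(mnT)$ time, plus two runs of the greedy algorithm. An optimal lift for a given budget takes $O(m^2\tau)$ additional time.*

**Proof.** Apply Lemma 3.1 to the $p\le m$ levels, and sort the at most $mn$ breakpoints. The greedy runs give $F(0)$.

Given a budget $b$, locate the piece $j$ of $F$ that contains it. The sets $K_j(w_i)$ and $K_{j+1}(w_i)$ are the closures in $E_{w_i}$ of the minimizers found for the corresponding pieces of $g_{w_i}$. Each closure takes $O(m)$ independence tests. By Lemma 2.1, $cost(u_{j,t})$ is piecewise linear in $t$, with breakpoints among the $w_i$. Solve $cost(u_{j,t})=b$ and output $u_{j,t}$. □

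Theorem 2.1 gives $T=O(m^4+m^3n^2\tau)$. Every price queried is a sum of costs multiplied or divided by an integer of size $O(n)$, so the numbers stay polynomially bounded in length. This proves part 2 of Theorem 1.1.

### 3.4 Algorithm *uplift*

Part 2 makes no use of *uplift*, but its optimality now follows easily. Assume that all costs are positive.

Given the current lift $u$, the *coverage* of a set $S$ is the least value of $|B\cap S|$ over the minimum weight bases $B$. It is the right derivative of $\beta$ when all weights in $S$ are raised together. The *rate* of $S$ is $c(S)$ divided by its coverage, and is infinite if the coverage is zero.

Starting from $w$, *uplift* picks a set of smallest rate. It raises the set until the coverage drops or the budget runs out, and then repeats.

**Theorem 3.3** *For positive costs, every lift reached by uplift is optimal for its cost. The chosen set can always be taken to consist of elements of equal weight, and then there are at most $mn$ iterations.*

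**Proof.** The lift $w$ is optimal for budget $0$. Suppose that an iteration starts from a lift $u$ that is optimal for $b=cost(u)$. Let $1/\lambda_j$ be the slope of $F$ just to the right of $b$, and take $v=u_{j,t}$ with $cost(v)>b$. Write $V_\theta$ for its level sets.

The lift $u$ attains equality in (2). So by (1), $U_\theta$ is a $(\lambda_j,\theta)$-minimizer for almost every $\theta$. Since $gain(v)>gain(u)$, Lemma 2.1 lets us choose such a $\theta$ with $r(V_\theta)<r(U_\theta)$. By Lemma 2.2, $K=U_\theta\cap V_\theta$ is also a minimizer. Hence $S=U_\theta-K$ satisfies

$$c(S)=\lambda_j\,\big(r(U_\theta)-r(K)\big)>0 .$$

A minimum weight base has $r(U_\theta)$ elements in $U_\theta$, and at most $r(K)$ of them are in $K$. So $S$ has rate at most $\lambda_j$.

The iteration therefore leaves $(b,F(b))$ along a line of slope at least $1/\lambda_j$. It cannot go above the graph of $F$, by definition of $F$. It cannot go below the graph, by concavity. This proves the first claim.

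Applying Lemma 2.1 to a small increase shows that the coverage of a set is the sum of the coverages of its classes of equal weight. So one class has a rate no larger than that of the whole set.

Coverage depends only on the order of the weights. For such a class it first drops when the class reaches the weight of another element. Hence all weights remain in $\{w_1,\dots,w_p\}$ after each complete iteration. The gain increases in each such iteration, so by Lemma 2.1 the integer $\sum_{i<p}r(U_{w_i})$ decreases. This integer is at most $(m-1)n$, and only the last iteration can be incomplete. □

The proof of Theorem 1.1 is complete.

## 4 Particular Classes of Matroids

Algorithm *merge_levels* works only with restrictions of $M$, and each class below is closed under restriction.

### 4.1 Graphic Matroids

Let $M$ come from a connected simple graph. A minimizer consists of the edges inside the parts of a vertex partition $\Pi$ that minimizes the cost of the crossing edges minus $\lambda|\Pi|$. Barahona [4] finds such a partition with $O(n)$ maximum flows, each taking $O(nm\log(n^2/m+2))$ time [14]. By Theorem 3.2, $F$ is computed in $O(n^3m^2\log(n^2/m+2))$ time.

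### 4.2 Transversal and Scheduling Matroids

Let $M$ be presented by a bipartite graph with edge set $A$ and no isolated vertices. Let $N(J)$ be the set of neighbors of $J\subseteq E$. The König–Ore formula $r(K)=\min_{J\subseteq K}(|N(J)|+|K-J|)$ gives

$$g_\theta(\lambda)+c(E_\theta)=\min_{J\subseteq E_\theta}\Big(\lambda|N(J)|+\sum_{e\in E_\theta-J}\min\{\lambda,c(e)\}\Big).$$

This is a minimum cut problem, with supply $\min\{\lambda,c(e)\}$ at each element and capacity $\lambda$ at each neighbor. An optimal $J$ gives the minimizer $J\cup\{e\in E_\theta\mid c(e)\ge\lambda\}$, whose rank can be read off the value of the cut. With the bipartite flow algorithm of [1], $F$ is computed in $O(m^2n|A|\log(m^2/|A|+2))$ time. The bound in [9] has $m+n^2$ in place of one factor $m$.

In a scheduling matroid each element is a job, adjacent to an interval of time slots. A transversal matroid is unchanged if we keep only the $n$ neighbors covered by one maximum matching [20, Section 2.4]. Filling these slots from left to right, earliest deadline first, gives a maximum flow [13]. This flow and a minimum cut take $O(mn)$ time, so $F$ is computed in $O(m^2n^2)$ time.

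### 4.3 Partition Matroids

Here $g_\theta$, and hence $y$, is a sum over the blocks. Consider a block of rank $k\ge1$, and let $X$ be its intersection with $E_\theta$. Its term in $g_\theta$ is

$$\min\{k\lambda,\psi(\lambda)\}-c(X),\qquad\text{where}\quad\psi(\lambda)=\sum_{e\in X}\min\{\lambda,c(e)\}.$$

By concavity, $\psi(\lambda)\ge k\lambda$ holds exactly on an interval $[0,\rho]$, and $\rho$ does not decrease as $X$ grows. Let $H=\{e\in X\mid c(e)>\rho\}$, so that $|H|<k$ and $\rho=c(X-H)/(k-|H|)$. The slope drops by $k-|H|$ at $\rho$, if $\rho>0$. It drops by one at $c(e)$ for each $e\in H$. An element stays in $H$ for a single interval of levels, so all blocks together make $O(m)$ contributions to $y$.

To find these contributions, add the elements in order of weight to a heap $H'$. After each insertion, delete the cheapest element as long as its cost $\gamma$ satisfies

$$\gamma|H'|+c(X-H')\ge k\gamma .$$

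We check that only elements of cost at most $\rho$ are deleted. If an element already deleted costs more than $\gamma$, then $\gamma<\rho$ by induction. Otherwise the left side equals $\psi(\gamma)$, so $\gamma\le\rho$. When the test fails we have $\psi(\gamma)<k\gamma$, so $H'=H$. Thus $F$ is computed in $O(m\log m)$ time.

## 5 Discrete Robustness Problem for Minimum Spanning Trees

In the discrete model, $c(e)\ge0$ is the cost of removing edge $e$ from a connected graph with $n+1$ vertices. We seek a set $R$ with $c(R)\le b$ that maximizes the weight $mst(R)$ of a minimum spanning tree after its removal. We assume that every cut costs more than $b$, since otherwise the optimum is infinite.

Constant factors are now known [17, 23], down to $2+\epsilon$ [18], by longer arguments. We show only that level sets shorten the analysis of the logarithmic factor of [9]. The algorithm is essentially theirs.

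Let $\kappa(X)=n-r(X)$, which is one less than the number of components of the spanning subgraph with edge set $X$. As in Lemma 2.1, $mst(R)=\int_0^\infty\kappa(E_\theta-R)\,d\theta$. The procedure *dice*$(X)$, adapted in [9] from Saran and Vazirani [21], removes a cheapest cut that splits a component, and repeats while the budget allows.

**Lemma 5.1** *If dice$(X)$ removes the set $D$, and $c(R)\le b$, then $\kappa(X-D)\ge\kappa(X-R)/2$.*

**Proof.** Let $C_1,\dots,C_a$ be the components of $X-R$. Let $\gamma_i$ be the cost of the edges of $X$ leaving $C_i$, and index so that $\gamma_1\le\dots\le\gamma_a$. The $\gamma_i$ sum to at most $2b$, so the first $\lfloor a/2\rfloor$ of them sum to at most $b$.

When the current graph has $i<a$ components, the sets $C_1,\dots,C_i$ cannot all be unions of these components. So the next cut costs at most $\gamma_i$. Hence *dice* reaches more than $\lfloor a/2\rfloor$ components, and $\kappa(X-D)\ge(a-1)/2$. □

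Take $k=b$ for unit costs and an integer budget $b\ge1$, and $k=n$ in general. Put $L=\lceil\log_2k\rceil$. By binary search, find the least weight $W$ such that every cut of $E_W$ costs more than $b$. Output the best of the following candidates: a cheapest cut of the subgraph of edges lighter than $W$, and the sets *dice*$(E_{W/2^j})$ for $j=1,\dots,L$.

**Theorem 5.1** *This algorithm is a $(2+2\lceil\log_2k\rceil)$-approximation.*

**Proof.** Let $z$ be the value obtained, and let $R$ be optimal. The first candidate is affordable, by the choice of $W$, and shows that $z\ge W$. Also $z\ge mst(\emptyset)$. We split the integral for $mst(R)$, whose integrand is non-increasing and vanishes for $\theta\ge W$.

Let $\theta=W/2^j$ with $1\le j\le L$, and let $D=$ *dice*$(E_\theta)$. The interval $[\theta,2\theta]$ contributes at most

$$\theta\,\kappa(E_\theta-R)\le2\theta\,\kappa(E_\theta-D)\le2\,mst(D)\le2z .$$

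At every level, removing $R$ increases $\kappa$ by at most $k$. So the interval $[0,W/2^L]$ contributes at most $mst(\emptyset)+W\le2z$. □

## 6 Conclusions

### 6.1 Summary of Results

The robustness function of a matroid is obtained by merging the breakpoints of at most $m$ unweighted problems, one for each weight level. The proof needs only the integral formula (1) and the nesting of minimizers. It gives the theorem of Frederickson and Solis-Oba with a running time smaller by a factor of $n$. We have not revisited their NP-hardness results, or their linear time evaluation of $F$ at one point for partition matroids.

### 6.2 Directions for Future Research

We do not know whether the bound $mn$ on the number of breakpoints is tight, a question raised in [9]. By Theorem 3.1, it amounts to counting the distinct breakpoints below $\sigma$ of the functions $g_\theta$. Our algorithm also computes each level from scratch, and reusing work between consecutive levels might make it faster.
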